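\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sym}{\mathrm{sym}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Ldd}{L^{\downarrow\downarrow}}
\newcommand{\Lud}{L^{\uparrow\downarrow}}

\title{A short proof of the operational interpretation of the tumula information
and the doubly minimized\\ Petz R\'enyi lautum information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider testing $n$ copies of a finite-dimensional bipartite state against product states whose two factors are i.i.d.\ or permutation invariant. Schmitt, Girardi, and Burri showed that the Sanov exponent of this problem is the tumula information. They also expressed the reverse direct exponent through the doubly minimized Petz R\'enyi lautum information (PRLI), for rates below a critical value or above the tumula information. We give a short proof of these results. An elementary argument shows that, at every positive rate, the reverse direct exponent is the smallest Hoeffding exponent against a single product state. The PRLI formula then follows from one application of the minimax theorem. Additivity, uniqueness of minimizers, and differentiability of the PRLI are not needed. We also correct one point in the original statement: above the tumula information, the R\'enyi order must range over $(0,1)$ and cannot be restricted to $(0,1/2)$.
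\end{abstract}

\section{Introduction}

\subsection{Motivation and background}

The mutual information of a state $\rho_{AB}$ is its relative entropy to the closest product state. Following the idea behind the lautum information~\cite{PV}, Schmitt, Girardi, and Burri~\cite{SGB} exchanged the two arguments and defined the \emph{tumula information} and the \emph{doubly minimized Petz R\'enyi lautum information (PRLI)},
\begin{equation}\label{eq:defs}
T(A:B)_\rho\coloneqq\inf_{\sigma_A,\tau_B}D(\sigma_A\otimes\tau_B\|\rho_{AB}),
\qquad
\Ldd_s(A:B)_\rho\coloneqq\inf_{\sigma_A,\tau_B}D_s(\sigma_A\otimes\tau_B\|\rho_{AB}).
\end{equation}
Their main result~\cite[Theorem~6]{SGB} concerns tests of $\rho_{AB}^{\otimes n}$ against product states with i.i.d.\ or permutation invariant factors. It determines the \emph{reverse direct exponent}, that is, the best exponent of the type-II error when the type-I error is at most $e^{-nR}$, for the rates in the first row of Table~\ref{tab:results}. They also show that the Sanov exponent is $T(A:B)_\rho$~\cite[Corollary~8]{SGB}. The direct exponent of the same problem had been studied by Burri~\cite{BurriOp}, building on Hayashi and Tomamichel~\cite{HT,TH}. For classical i.i.d.\ hypotheses, Lapidoth and Pfister~\cite{LP} characterized all achievable pairs of exponents.

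The proof in~\cite{SGB} rests on a detailed study of the minimization in~\eqref{eq:defs}, much of which is carried out in~\cite{BurriProp}. Achievability uses the asymptotic optimality of the universal permutation invariant state at each fixed order $s$. For $s\le 1/2$, this is derived from additivity, which in turn comes from a fixed-point characterization of the minimizers. For $s>1/2$, a separate argument is used. The proof of optimality uses the uniqueness of the minimizer, the continuous differentiability of $s\mapsto\Ldd_s$ on $(0,1/2)$, and a formula for the derivative. This raises the question of whether the exponent can be found without these properties.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
\textbf{Reference}&\textbf{Rates}&\textbf{Reverse direct exponent}\\
\midrule
\cite{SGB}, Theorem~\ref{thm:doubly}&$(0,R^L_{1/2})\cup(T(A:B)_\rho,\infty)$&
$\displaystyle\sup_{s\in(0,1)}\min_{\sigma_A,\tau_B}\tfrac{1-s}{s}\big(D_s(\sigma_A\otimes\tau_B\|\rho_{AB})-R\big)$\\[3mm]
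Theorem~\ref{thm:worst}&$(0,\infty)$&
$\displaystyle\min_{\sigma_A,\tau_B}\sup_{s\in(0,1)}\tfrac{1-s}{s}\big(D_s(\sigma_A\otimes\tau_B\|\rho_{AB})-R\big)$\\
\bottomrule
\end{tabular}
\caption{Testing $\rho_{AB}^{\otimes n}$ against product states with i.i.d.\ or permutation invariant factors. The critical rate $R^L_{1/2}$ is defined in~\eqref{eq:critical}.}
\label{tab:results}
\end{table}

\subsection{Overview of results}

We reduce the composite problem to simple hypotheses \emph{before} choosing a R\'enyi order. The proof has two steps.

First, the error of testing against the universal permutation invariant state is bounded by a Nussbaum--Szko\l a overlap (Lemma~\ref{lem:test}). The universal state is a mixture of i.i.d.\ product states, and it commutes with each of them. A scalar inequality therefore bounds this overlap, up to a polynomial factor, by the largest overlap with an i.i.d.\ product state (Lemma~\ref{lem:mixture}). Hence the reverse direct exponent is that of the worst product state (Theorem~\ref{thm:worst}). This holds for every $R>0$, including the intermediate rates not covered in~\cite{SGB}.

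Second, for the rates considered in~\cite{SGB}, we exchange the two optimizations in Table~\ref{tab:results} (Theorem~\ref{thm:doubly}). Above the tumula information both expressions vanish. Below the critical rate, the minimax theorem gives a saddle point for orders $s\le1/2$, and convexity in $s$ makes it a saddle point for all $s\in(0,1)$.

This proves every assertion of~\cite[Theorem~6]{SGB}, except for one variant that is false (see Remark~\ref{rem:range}). The Sanov exponent and the singly minimized analogue~\cite[Theorem~5]{SGB} follow in a few lines (Corollaries~\ref{cor:sanov} and~\ref{cor:singly}). No result of~\cite{SGB,BurriProp,BurriOp} is assumed.

Several ingredients come from earlier work. The inequality in Lemma~\ref{lem:test} is due to Cheng and Liu~\cite[Theorem~4.2]{CL}, who improved on a bound of Li with a spectrum-dependent prefactor~\cite{Li16}. We give a direct proof by least squares, starting from the projected eigenvectors used by Li in~\cite{Li14}. The closest predecessor of Lemma~\ref{lem:mixture} is Burri's fixed-order statement~\cite[Theorem~2(l)]{BurriProp}, and that paper already works with the same properties of the universal state. A minimax argument is used for the singly minimized problem in~\cite{HT,SGB}. The joint concavity that allows it here is used in~\cite{BurriProp} to prove uniqueness of the minimizer.

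\emph{Outline.} Section~\ref{sec:prelim} fixes notation and states the standard results that we use. Section~\ref{sec:properties} contains the two lemmas, and Section~\ref{sec:operational} the results on error exponents. Their proofs are in Appendices~\ref{app:properties} and~\ref{app:testing}.

\section{Preliminaries}\label{sec:prelim}

All Hilbert spaces are finite-dimensional, and logarithms are natural. We write $\cS(A)$ for the states on $A$ and $\cS_{\sym}(A^n)$ for the permutation invariant states on $A^{\otimes n}$. We fix $\rho=\rho_{AB}\in\cS(AB)$, put $d\coloneqq d_Ad_B$, and denote the compact set of product states by
\[
\cP\coloneqq\{\sigma\otimes\tau:\sigma\in\cS(A),\ \tau\in\cS(B)\}.
\]
For an operator $\Lambda\ge0$ and a number $a\ge0$, the operator $\min(a,\Lambda)$ is defined by functional calculus, and $\{\Lambda\le a\}$ is the spectral projection of $\Lambda$ for the interval $[0,a]$.

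\subsection{Divergences}

For a state $\pi$ and $s\in(0,1)$, the \emph{Petz divergence} is
\[
D_s(\pi\|\rho)\coloneqq\frac{1}{s-1}\log Q_s(\pi\|\rho)\in[0,\infty],
\qquad Q_s(\pi\|\rho)\coloneqq\Tr[\pi^s\rho^{1-s}].
\]
It is non-decreasing in $s$, and as $s\to1$ it tends to the relative entropy $D(\pi\|\rho)\in[0,\infty]$. The quantity $Q_s$ is continuous in $\pi$. As a function of $s$, it is a sum of exponentials with non-negative coefficients. It is therefore convex, and log-convex unless it vanishes identically. Since $\Tr\rho^{1-s}\ge1$,
\begin{equation}\label{eq:fullrank}
Q_s(\pi\|\rho)\ge\lambda^s\qquad\text{if }\pi\ge\lambda\id,\ \lambda>0.
\end{equation}

We abbreviate $\Ldd_s=\Ldd_s(A:B)_\rho$. The function
\[
\phi(s)\coloneqq(s-1)\Ldd_s=\max_{\pi\in\cP}\log Q_s(\pi\|\rho)\in[-s\log d,\,0]
\]
is a maximum of convex functions. So it is convex and continuous on $(0,1)$, and it has a left derivative $\phi'_-$. The \emph{critical rate} of~\cite{SGB} is
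\begin{equation}\label{eq:critical}
R^L_{1/2}\coloneqq\Ldd_{1/2}-\frac14\frac{\partial}{\partial s^-}\Ldd_s\Big|_{s=1/2}
=\tfrac12\phi'_-(\tfrac12)-\phi(\tfrac12).
\end{equation}
Letting $s\to0$ and $s\to1$ in $\phi(\frac12)+(s-\frac12)\phi'_-(\frac12)\le\phi(s)\le0$ gives $|\phi'_-(\frac12)|\le-2\phi(\frac12)=\Ldd_{1/2}$. Hence $R^L_{1/2}\in[0,\Ldd_{1/2}]$.

\subsection{Composite asymmetric hypothesis testing}

The null hypothesis is always $H_0^n=\{\rho^{\otimes n}\}$. Our main alternative hypotheses are
\begin{equation}\label{eq:alternatives}
H_1^n=\{\pi^{\otimes n}\}_{\pi\in\cP}
\qquad\text{and}\qquad
H_1^n=\{\sigma_{A^n}\otimes\tau_{B^n}\}_{\sigma_{A^n}\in\cS_{\sym}(A^n),\,\tau_{B^n}\in\cS_{\sym}(B^n)}.
\end{equation}
A \emph{test} is an operator $0\le M\le\id$. Its type-I and type-II errors are
\[
\alpha_n(M)\coloneqq\Tr[\rho^{\otimes n}(\id-M)],
\qquad
\beta_n(M)\coloneqq\sup_{\xi\in H_1^n}\Tr[\xi M].
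\]
Let $\hat\beta_n(\varepsilon)$ be the minimum of $\beta_n$ over tests with $\alpha_n\le\varepsilon$, and let $\hat\alpha_n(\varepsilon)$ be the minimum of $\alpha_n$ over tests with $\beta_n\le\varepsilon$.

For $R>0$, the \emph{Hoeffding exponent} against a state $\pi$ is
\begin{equation}\label{eq:hoeffding}
E_R(\pi)\coloneqq\sup_{s\in(0,1)}h_R(s,\pi),
\qquad
h_R(s,\pi)\coloneqq\frac{1-s}{s}\big(D_s(\pi\|\rho)-R\big).
\end{equation}
The function $E_R$ is lower semicontinuous, being a supremum of continuous functions with values in $(-\infty,\infty]$. By~\eqref{eq:fullrank} it is finite at invertible $\pi$. Thus it attains a finite minimum on $\cP$.

\subsection{Universal permutation invariant state}

We recall the construction of~\cite{Renner,CKR,HT}. Let $\psi$ be a Haar-random pure state on $AA'$, where $A'\simeq A$, and put $\omega_{A^n}\coloneqq\int(\Tr_{A'}\psi)^{\otimes n}\,\dd\psi$ and $g_{n,A}\coloneqq\binom{n+d_A^2-1}{n}$. Define
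\[
\Omega_n\coloneqq\omega_{A^n}\otimes\omega_{B^n},
\qquad g_n\coloneqq g_{n,A}\,g_{n,B}.
\]
Then $g_n\ge1$ is a polynomial in $n$, and the following hold.
\begin{itemize}
\item[(U1)] $\Omega_n=\int\pi^{\otimes n}\,\dd\nu(\pi)$ for a probability measure $\nu$ on $\cP$.
\item[(U2)] $\xi\le g_n\Omega_n$ for every $\xi$ in either set in~\eqref{eq:alternatives}. In particular, $\Omega_n$ is invertible.
\item[(U3)] $\Omega_n$ commutes with $\pi^{\otimes n}$ for every $\pi\in\cP$.
\end{itemize}
Indeed, (U1) holds by definition. For (U2), recall that $g_{n,A}\int\psi^{\otimes n}\dd\psi$ is the projection onto the symmetric subspace of $(AA')^{\otimes n}$~\cite[Chapter~7]{Watrous}. This subspace contains the canonical purification of every $\sigma_{A^n}\in\cS_{\sym}(A^n)$, so a partial trace gives $\sigma_{A^n}\le g_{n,A}\,\omega_{A^n}$. For (U3), Haar invariance shows that $\omega_{A^n}$ commutes with $(e^{itZ})^{\otimes n}$ for all Hermitian $Z$ and real $t$. It therefore commutes with the generator $Z_1+\dots+Z_n$, hence with $(e^Z)^{\otimes n}$, and by continuity with every $\sigma^{\otimes n}$. The same arguments apply to $B$.

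\subsection{Standard results}

We use the following four theorems. The first two concern a simple alternative $H_1^n=\{\pi^{\otimes n}\}$.
\begin{itemize}
\item[(F1)] \emph{Converse of the quantum Hoeffding bound}~\cite{Nagaoka,ANSV}. If $\pi$ is invertible and $R>0$, then $\limsup_{n\to\infty}-\frac1n\log\hat\beta_n(e^{-nR})\le E_R(\pi)$.
\item[(F2)] \emph{Quantum Stein's lemma}~\cite{HP,ON}. If $D(\pi\|\rho)<\infty$ and $\varepsilon\in(0,1)$, then $-\frac1n\log\hat\alpha_n(\varepsilon)\to D(\pi\|\rho)$. This is needed only for the Sanov exponent.
\item[(F3)] \emph{Operator concavity}~\cite{Lieb,Ando}. On positive semidefinite operators, $\tau\mapsto\tau^s$ is concave for $s\in(0,1)$, and $(\sigma,\tau)\mapsto\sigma^s\otimes\tau^s$ is jointly concave for $s\in(0,\frac12]$.
\item[(F4)] \emph{Minimax theorem}~\cite{Sion}. Let $J$ be an interval and $C$ a compact convex subset of a finite-dimensional space. Let $f:J\times C\to\mathbb R$ be continuous and convex in its first argument, and continuous and concave in its second. Then $\max_{x\in C}\inf_{s\in J}f(s,x)=\inf_{s\in J}\max_{x\in C}f(s,x)$.
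\end{itemize}

\section{Properties of the Nussbaum--Szko\l a overlap}\label{sec:properties}

Let $K,\Lambda\ge0$ have orthonormal eigenbases $(u_i)$, $(v_j)$ and eigenvalues $(k_i)$, $(\lambda_j)$. The overlap of their Nussbaum--Szko\l a distributions~\cite{NS} is
\begin{equation}\label{eq:overlap}
N(K,\Lambda)\coloneqq\sum_{i,j}\min(k_i,\lambda_j)\,|\langle u_i|v_j\rangle|^2
=\sum_i\langle u_i|\min(k_i,\Lambda)|u_i\rangle .
\end{equation}
Since $\min(k,\lambda)\le k^{1-s}\lambda^s$, we have
\begin{equation}\label{eq:chernoff}
N(K,\Lambda)\le\Tr[K^{1-s}\Lambda^s]\qquad\text{for all }s\in(0,1).
\end{equation}

The first lemma turns a small overlap into a good test.

\begin{lemma}[Cheng--Liu bound~\cite{CL}]\label{lem:test}
For all $K,\Lambda\ge0$, there is a test $M$ such that
\[
\Tr[K(\id-M)]+\Tr[\Lambda M]\le2N(K,\Lambda).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{proof:test}.
\end{proof}

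The second lemma replaces the universal state by an i.i.d.\ product state.

\begin{lemma}[Overlap with the universal state]\label{lem:mixture}
For all $K\ge0$ on $A^nB^n$ and all $b>0$,
\[
N(K,b\,\Omega_n)\le g_n\sup_{\pi\in\cP}N(K,b\,\pi^{\otimes n}).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{proof:mixture}.
\end{proof}

\section{Operational interpretation in binary quantum state discrimination}\label{sec:operational}

\subsection{Reduction to the worst product state}

Applying~\eqref{eq:chernoff} after the two lemmas allows a different order $s$ for each product state. This leads to the following theorem.

\begin{thm}[Reverse direct exponent, all positive rates]\label{thm:worst}
Let $\rho\in\cS(AB)$, and let $H_1^n$ be either set in~\eqref{eq:alternatives}. For every $R>0$,
\[
\lim_{n\to\infty}-\frac1n\log\hat\beta_n(e^{-nR})=\min_{\pi\in\cP}E_R(\pi).
\]
\end{thm}
\begin{proof}
See Appendix~\ref{proof:worst}.
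\end{proof}

For general composite quantum hypotheses, error exponents can be strictly smaller than the worst pairwise exponents~\cite{MSW}. The special structure used here is the commutation relation (U3).

\subsection{Doubly minimized PRLI and tumula information}

We now recover the main result of~\cite{SGB}.

\begin{thm}[Reverse direct exponent, doubly minimized PRLI~\cite{SGB}]\label{thm:doubly}
Let $\rho\in\cS(AB)$, and let $H_1^n$ be either set in~\eqref{eq:alternatives}. For every $R\in(0,R^L_{1/2})\cup(T(A:B)_\rho,\infty)$,
\begin{equation}\label{eq:doubly}
\lim_{n\to\infty}-\frac1n\log\hat\beta_n(e^{-nR})
=\sup_{s\in(0,1)}\frac{1-s}{s}\big(\Ldd_s(A:B)_\rho-R\big).
\end{equation}
If $R\in(0,R^L_{1/2})$, the supremum is attained in $(0,\frac12)$ and may therefore be restricted to that interval. If $R>T(A:B)_\rho$, both sides are zero.
\end{thm}
\begin{proof}
See Appendix~\ref{proof:doubly}.
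\end{proof}

\begin{rem}[Range of the R\'enyi order]\label{rem:range}
The statement of~\cite[Theorem~6]{SGB} also includes~\eqref{eq:doubly} with the supremum over $(0,\frac12)$ when $R>T(A:B)_\rho$. This variant is false. For $s<\frac12$ we have $\frac{1-s}{s}>1$ and $\Ldd_s\le T(A:B)_\rho$, so that supremum is at most $T(A:B)_\rho-R<0$, whereas the exponent is non-negative. For these rates, the argument in~\cite{SGB} also treats the supremum over $(0,1)$.
\end{rem}

\begin{cor}[Sanov exponent~\cite{SGB}]\label{cor:sanov}
Let $\rho\in\cS(AB)$, and let $H_1^n$ be either set in~\eqref{eq:alternatives}. For every $\varepsilon\in(0,1)$,
\[
\lim_{n\to\infty}-\frac1n\log\hat\alpha_n(\varepsilon)=T(A:B)_\rho\in[0,\infty].
\]
\end{cor}
\begin{proof}
See Appendix~\ref{proof:sanov}.
\end{proof}

\subsection{Singly minimized PRLI}

The same proof applies to $\Lud_s(A:B)_\rho\coloneqq\min_{\tau\in\cS(B)}D_s(\rho_A\otimes\tau\|\rho)$.

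\begin{cor}[Reverse direct exponent, singly minimized PRLI~\cite{SGB}]\label{cor:singly}
Let $\rho\in\cS(AB)$ and $H_1^n=\{\rho_A^{\otimes n}\otimes\tau_{B^n}\}$, where $\tau_{B^n}$ ranges over all i.i.d.\ states, over $\cS_{\sym}(B^n)$, or over $\cS(B^n)$. For every $R>0$,
\[
\lim_{n\to\infty}-\frac1n\log\hat\beta_n(e^{-nR})
=\sup_{s\in(0,1)}\frac{1-s}{s}\big(\Lud_s(A:B)_\rho-R\big).
\]
\end{cor}
\begin{proof}
See Appendix~\ref{proof:singly}.
\end{proof}

\appendix

\section{Proofs of properties}\label{app:properties}

\subsection{Proof of Lemma~\ref{lem:test}}\label{proof:test}

\begin{proof}
Put $P_i\coloneqq\{\Lambda\le k_i\}$ and
\[
X\coloneqq\sum_i|u_i\rangle\langle u_i|P_i,
\qquad Y\coloneqq\id-X,
\qquad S\coloneqq X^\dagger X+Y^\dagger Y .
\]
Then $S\ge\frac12\id$, because $\|w\|^2=\|Xw+Yw\|^2\le2\|Xw\|^2+2\|Yw\|^2$. Define $M\coloneqq\id-YS^{-1}Y^\dagger$, so that $0\le\id-M\le2YY^\dagger$. Completing the square gives
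\[
\langle v|M|v\rangle=\min_w\big(\|v-Yw\|^2+\|Xw\|^2\big),
\]
with the minimum at $w=S^{-1}Y^\dagger v$. Hence $M\ge0$, and the choice $w=v$ shows that $M\le2X^\dagger X$. Since $\langle u_i|X=\langle u_i|P_i$ and $\langle u_i|Y=\langle u_i|(\id-P_i)$, we obtain
\begin{align*}
\Tr[K(\id-M)]+\Tr[\Lambda M]
&\le2\Tr[KYY^\dagger]+2\Tr[X\Lambda X^\dagger]\\
&=2\sum_i\langle u_i|\big(k_i(\id-P_i)+\Lambda P_i\big)|u_i\rangle
=2N(K,\Lambda).\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Lemma~\ref{lem:mixture}}\label{proof:mixture}

\begin{proof}
For numbers $a\ge0$, $y>0$, and $0\le x\le g_ny$, we have
\[
\frac xy\min(a,by)=\min\Big(\frac xy\,a,\,bx\Big)\le g_n\min(a,bx).
\]
By (U2) and (U3), this applies in a common eigenbasis of $\pi^{\otimes n}$ and $\Omega_n$. Thus, for every $\pi\in\cP$,
\[
\pi^{\otimes n}\,\Omega_n^{-1}\min(a,b\,\Omega_n)\le g_n\min(a,b\,\pi^{\otimes n}).
\]
The left-hand side is linear in $\pi^{\otimes n}$, so integrating and using (U1) gives
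\[
\min(a,b\,\Omega_n)\le g_n\int\min(a,b\,\pi^{\otimes n})\,\dd\nu(\pi).
\]
Set $a=k_i$, take the expectation in $u_i$, and sum over $i$. By~\eqref{eq:overlap}, the result is $N(K,b\,\Omega_n)\le g_n\int N(K,b\,\pi^{\otimes n})\,\dd\nu(\pi)$, which implies the claim.
\end{proof}

\section{Proofs for hypothesis testing}\label{app:testing}

Given $R>0$ and a candidate exponent $r\in\mathbb R$, we use the function
\begin{equation}\label{eq:f}
f_r(s,\pi)\coloneqq e^{sr+(1-s)R}\,Q_s(\pi\|\rho)=e^{s\,(r-h_R(s,\pi))},
\qquad s\in(0,1).
\end{equation}
It is real-valued, continuous in each argument, and convex in $s$. By the second expression,
\begin{equation}\label{eq:criterion}
E_R(\pi)\le r\quad\Longleftrightarrow\quad f_r(s,\pi)\ge1\ \text{ for all }s\in(0,1).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:worst}}\label{proof:worst}

\begin{proof}[Proof of achievability]
Let $r<\min_{\pi\in\cP}E_R(\pi)$. By~\eqref{eq:criterion}, the function $\pi\mapsto\inf_sf_r(s,\pi)$ is less than $1$ at every point of $\cP$. It is upper semicontinuous and $\cP$ is compact, so it has a maximum $c<1$.

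Let $M_n$ be the test from Lemma~\ref{lem:test} for $K=e^{nR}\rho^{\otimes n}$ and $\Lambda=e^{nr}\Omega_n$. Then
\begin{align}
e^{nR}\alpha_n(M_n)+e^{nr}\beta_n(M_n)
&\le2g_n\,N(e^{nR}\rho^{\otimes n},e^{nr}\Omega_n)\label{eq:ach1}\\
&\le2g_n^2\sup_{\pi\in\cP}N(e^{nR}\rho^{\otimes n},e^{nr}\pi^{\otimes n})\label{eq:ach2}\\
&\le2g_n^2\sup_{\pi\in\cP}\inf_{s\in(0,1)}f_r(s,\pi)^n=2g_n^2\,c^n.\label{eq:ach3}
\end{align}
\eqref{eq:ach1} follows from (U2) and Lemma~\ref{lem:test}, \eqref{eq:ach2} from Lemma~\ref{lem:mixture}, and~\eqref{eq:ach3} from~\eqref{eq:chernoff}. Since $g_n$ is a polynomial, $2g_n^2c^n\le1$ for all large $n$, and then $\hat\beta_n(e^{-nR})\le e^{-nr}$. Letting $r$ increase to $\min_{\pi\in\cP}E_R(\pi)$ gives the lower bound on the exponent.
\end{proof}

\begin{proof}[Proof of optimality]
Let $\pi=\sigma\otimes\tau\in\cP$ and $\delta\in(0,1)$. The product state
\[
\pi_\delta\coloneqq\big((1-\delta)\sigma+\delta\id/d_A\big)\otimes\big((1-\delta)\tau+\delta\id/d_B\big)
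\]
is invertible, commutes with $\pi$, and satisfies $\pi_\delta\ge(1-\delta)^2\pi$. Thus $Q_s(\pi_\delta\|\rho)\ge(1-\delta)^{2s}Q_s(\pi\|\rho)$ for all $s\in(0,1)$. Since $\pi_\delta^{\otimes n}\in H_1^n$, (F1) gives
\[
\limsup_{n\to\infty}-\frac1n\log\hat\beta_n(e^{-nR})\le E_R(\pi_\delta)\le E_R(\pi)-2\log(1-\delta).
\]
Let $\delta\to0$ and minimize over $\pi$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:doubly}}\label{proof:doubly}

\begin{proof}
Define
\[
G(s)\coloneqq\min_{\pi\in\cP}h_R(s,\pi)=\frac{1-s}{s}\big(\Ldd_s-R\big)=-\frac{\phi(s)+(1-s)R}{s}.
\]
By the max--min inequality,
\begin{equation}\label{eq:chain}
\sup_{s\in(0,1)}G(s)\le\min_{\pi\in\cP}E_R(\pi).
\end{equation}
In view of Theorem~\ref{thm:worst}, \eqref{eq:doubly} amounts to equality in~\eqref{eq:chain}.

\textbf{Case 1}: $R>T(A:B)_\rho$. Choose $\pi\in\cP$ with $D(\pi\|\rho)<R$. Since $D_s\le D$, we have $E_R(\pi)\le0$. Moreover, $G(s)\ge-\frac{1-s}{s}R\to0$ as $s\to1$. So both sides of~\eqref{eq:chain} are zero.

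\textbf{Case 2}: $0<R<R^L_{1/2}$. The function $G$ is continuous, and $G(s)\le\log d-\frac{1-s}{s}R\to-\infty$ as $s\to0$. By~\eqref{eq:critical}, its left derivative at $\frac12$ is $4(R-R^L_{1/2})<0$. Its maximum over $J\coloneqq(0,\frac12]$ is therefore attained at some $\hat s<\frac12$. Put $r\coloneqq G(\hat s)$. By~\eqref{eq:f},
\begin{equation}\label{eq:value}
\max_{\pi\in\cP}f_r(s,\pi)=e^{s\,(r-G(s))}\ge1\quad\text{for all }s\in J,\quad\text{with equality at }s=\hat s.
\end{equation}
For $s\in J$, the function $(\sigma,\tau)\mapsto f_r(s,\sigma\otimes\tau)$ is concave on $\cS(A)\times\cS(B)$ by (F3). Hence (F4) yields $\pi^\star\in\cP$ with $f_r(s,\pi^\star)\ge1$ for all $s\in J$. The equality in~\eqref{eq:value} forces $f_r(\hat s,\pi^\star)=1$.

Since $\hat s$ is an interior point of $J$, it is a local minimizer of the convex function $f_r(\cdot,\pi^\star)$, and thus a minimizer on all of $(0,1)$. By~\eqref{eq:criterion}, $E_R(\pi^\star)\le r=G(\hat s)$. So both sides of~\eqref{eq:chain} equal $G(\hat s)$.
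\end{proof}

\subsection{Proof of Corollary~\ref{cor:sanov}}\label{proof:sanov}

\begin{proof}
Since $H_1^n$ contains $\pi^{\otimes n}$ for every $\pi\in\cP$, (F2) shows that the limit superior is at most $T(A:B)_\rho$.

The matching lower bound is trivial if $T(A:B)_\rho=0$. Otherwise, let $0<R<T(A:B)_\rho$. For each $\pi\in\cP$, we have $D_s(\pi\|\rho)>R$ when $s$ is close enough to $1$, so $E_R(\pi)>0$. The minimum in Theorem~\ref{thm:worst} is therefore positive. For large $n$, this gives $\hat\beta_n(e^{-nR})\le\varepsilon$, and hence $\hat\alpha_n(\varepsilon)\le e^{-nR}$. Now let $R$ increase to $T(A:B)_\rho$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:singly}}\label{proof:singly}

\begin{proof}
Restricting $A$ to the support of $\rho_A$ changes neither side, so we assume that $\rho_A$ is invertible. Replace $\cP$ by $\cP'\coloneqq\{\rho_A\otimes\tau:\tau\in\cS(B)\}$ and $\Omega_n$ by $\rho_A^{\otimes n}\otimes\omega_{B^n}$. Then (U1)--(U3) hold for the first two alternative hypotheses. The proofs of Lemma~\ref{lem:mixture} and Theorem~\ref{thm:worst}, with only $\tau$ perturbed in $\pi_\delta$, show that the exponent is the finite number $\min_{\pi\in\cP'}E_R(\pi)$.

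The third alternative has the same $\hat\beta_n$ as the second. Indeed, if a bar denotes the average over permutations of the $n$ copies, then $\alpha_n(\bar M)=\alpha_n(M)$ and $\Tr[(\rho_A^{\otimes n}\otimes\tau_{B^n})\bar M]=\Tr[(\rho_A^{\otimes n}\otimes\bar\tau_{B^n})M]$.

Finally, let $r\coloneqq\sup_{s\in(0,1)}\min_{\pi\in\cP'}h_R(s,\pi)$, which is the claimed value. The max--min inequality gives $r\le\min_{\pi\in\cP'}E_R(\pi)$, and~\eqref{eq:f} gives $\max_{\pi\in\cP'}f_r(s,\pi)\ge1$ for all $s\in(0,1)$. By (F3), $f_r(s,\rho_A\otimes\tau)$ is concave in $\tau$ for all these $s$. So (F4) with $J=(0,1)$ and~\eqref{eq:criterion} yield $\pi^\star\in\cP'$ with $E_R(\pi^\star)\le r$.
\end{proof}

\end{document}
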